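\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype}
\usepackage[margin=2.65cm]{geometry}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\sr}{\mathsf r}
\newcommand{\sk}{\mathsf c}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sT}{\mathsf T}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Media Trading with Paid Exploration:\\
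A Sharp Lower Bound and a One-Fifth Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A media-trading agency can learn a hidden auction price from exploratory
subcampaigns, but it has to pay for them. Gamrani and Pham modeled this
situation and left the joint optimization of exploration and bidding open.
We solve it to leading order as the cost scale $\eps$ of an exploratory bid
tends to zero. The price is a reflected diffusion with known smooth drift and
constant volatility, the reward is concave in the bid, the terminal budget
penalty is quadratic, and exploration is billed directly to the agency. We
also impose an explicit nondegeneracy condition, which the reflected versions
of both of their examples satisfy. If the main campaign's prices are reported
with a fixed delay, or never, every strategy loses at least
$(C_*+o(1))(\eps\log^2\eps)^{1/5}$ against full information. We identify $C_*$
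and construct a strategy that attains it. When $C_*>0$, every asymptotically
optimal strategy incurs one fifth of its loss as exploration cost, and the
least trading loss with $N$ expected exploratory bids in total has order
$N^{-1/4}\sqrt{\log N}$. For delays that vanish at the critical rate, we obtain
the exact crossover and a break-even condition for exploration.
\end{abstract}

\section{Introduction}

An agency buying advertising inventory often wants to win an auction with the
lowest bid that suffices. If the clearing price is hidden, its two possible
errors have very different costs. A slightly high bid wastes a small amount,
whereas a slightly low bid forfeits the whole transaction. The agency therefore
adds a safety margin to its estimate of the price. Better information allows a
thinner margin, but the price keeps moving, so the information has to be bought
again and again.

Gamrani and Pham \cite{GP} propose to buy it through exploratory subcampaigns,
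each of which compares a bid with a noisy copy of the price. With $N$
comparisons at a given date, their estimator has mean-square error $O(N^{-1})$.
With that many at every date, they approximate the payoff of a fixed policy
within $O(N^{-1/3})$, under an anti-concentration assumption. They point out
that this does not establish near-optimality, and that the exploration budget,
set to $10\%$ in their experiments, is not optimized. We ask how close
\emph{any} strategy can come to their full-information benchmark once
exploration is paid for.

\paragraph{Related work.}
For an unknown value that does not move, Frick, Iijima and Ishii \cite{FII}
show that a seller given $n$ signals approaches first-best revenue at the rate
$\sqrt{\log n/n}$. The logarithmic safety margin below has the same origin.
Paes Leme, Sivan, Teng and Worah \cite{PSTW} price against a martingale with
steps of size $\delta$, using noiseless binary feedback, and find a loss of
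order $\delta^{2/3}$ up to logarithms. Regret bounds are also available for
nonstationary first-price auctions \cite{HFYZZ} and for budgeted bidding with
one-sided feedback \cite{FJWZ}. These results do not involve the purchase of
noisy side observations of a moving price.

Costly measurement is classical in linear--quadratic control \cite{MPD} and
sequential testing \cite{MS}. Immorlica, Kash and Lucier \cite{IKL} give
approximately optimal schedules for buying samples of a Gaussian random walk.
Mean-square tracking from one-bit measurements is studied in \cite{FB,SKMN},
and optimal one-bit estimation of a fixed mean in \cite{KD}. Mean-square error
does not determine the loss in our problem, which depends on errors of
polynomially small probability. Our lower bound combines a perturbation of the
signal path, as in Bobrovsky and Zakai \cite{BZ}, with a tail change of measure
in the manner of Bahadur \cite{Ba}. The form of the answer, an integral of
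local optimization problems, is familiar from tracking with small intervention
costs \cite{CRT}.

\paragraph{Contributions.}
Under assumptions (A1)--(A3) below, we find the leading term of the optimal
loss. When the main campaign's prices are reported with a fixed delay or not at
all, it is
\[
\Big(\frac54\Big)^{3/5}(\eps\log^2\eps)^{1/5}\;
\E\int_0^T\big(\sigma^2\chi(S_t)\Lambda_t^4\big)^{1/5}dt .
\]
Here $\sigma$ is the volatility, $\eps\chi(s)$ is the least cost of a unit of
Fisher information at price $s$, and $\Lambda_t$ is the marginal cost of
overbidding in the benchmark. The lower bound allows any finite number of
subcampaigns, adaptive participation and bids, and arbitrary nonlinear
filtering. The same theorem covers reporting delays comparable to the memory of
the optimal filter. In that regime the optimal exploration intensity vanishes
exactly when an explicit inequality holds. The proofs include the budget state
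and assume no smoothness of the value function.

Section~\ref{sec:model} formulates the problem, and Section~\ref{sec:main}
states the main theorem. Sections~\ref{sec:lower} and~\ref{sec:upper} prove its
two halves. Section~\ref{sec:cons} derives the consequences for the exploration
budget. Two facts about the benchmark are proved in the appendices.

\section{The decision problem with paid exploration}\label{sec:model}

\subsection{Dynamics and criterion}

The main bid $\alpha_t$ lies in $A=[0,A_{\max}]$, and
$I_t=\one_{\{\alpha_t\ge S_t\}}$ indicates a win. The price $S$, performance $X$
and remaining budget $Y$ satisfy
\begin{align*}
dS_t&=\mu(t,S_t)\,dt+\sigma\,dW^1_t
 &&\text{with reflection at the ends of }K=[s_-,s_+],\\
dX_t&=\gamma(t,S_t,\alpha_t)I_t\,dt+\theta\,dW^2_t, &&X_0=0,\\
dY_t&=-c(S_t,\alpha_t)I_t\,dt, &&Y_0=B_0,
\end{align*}
where $W^1,W^2$ are independent Brownian motions. The criterion is
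\[
J(\alpha)=\E\Big[\int_0^T r(t,S_t,\alpha_t)I_t\,dt-Y_T^2\Big].
\]
As in \cite{GP}, $V^{\mathbb F}$ is its supremum when the current price is
observed. All coefficients are known, and we assume the following.
\begin{enumerate}
\item[(A1)] $0<s_-<s_+<A_{\max}$, the initial price $s_0\in K$ is deterministic,
$\sigma,\theta>0$ are constants, $\mu$ is smooth on $[0,T]\times K$, and
$\gamma$ is bounded and Borel.
\item[(A2)] $r$ and $c$ are smooth on $[0,T]\times K\times A$, $r$ is concave in
$a$, $c$ is affine in $a$, and $c(s,s)>0$.
\item[(A3)] The function $p^\circ(t,s)=-r(t,s,s)/c(s,s)$ satisfies
$\mathcal Lp^\circ\ne0$ almost everywhere, where
$\mathcal L=\partial_t+\mu\partial_s+\frac12\sigma^2\partial_{ss}$.
\end{enumerate}
A compact price range is also assumed in Lemma~4.1 and Proposition~4.2 of
\cite{GP}. Reflection provides one and keeps $S$ positive.

\begin{example}[The two models of \cite{GP}]\label{ex:models}
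Let $\kappa'=\kappa(1+\beta)^2>0$. Integrating the running reward $X_t$ by parts
puts the first-price benchmark of \cite[Section~2.2]{GP} in the above form, with
\[
r=\gamma_0(T-t)+\beta a-\kappa'a^2,\qquad c=(1+\beta)a,\qquad\gamma_0>0.
\]
For $t<T$, $\mathcal Lp^\circ$ is then rational in $s$ with a triple pole at zero,
so (A3) holds. The seasonal model of \cite[Section~7]{GP} has
\[
r=\gamma_0(t)(T-t)a+\beta s-\kappa'a^2,\qquad c=(1+\beta)s.
\]
With its mean-reverting drift, $\mathcal Lp^\circ$ is affine in $s$ with nonzero
slope, and (A3) holds again.
\end{example}

\subsection{Subcampaigns and information}

An exploratory auction clears at the current price plus an independent
$N(0,v^2)$ noise, with $v>0$. A bid $a\in A$ therefore wins with probability
$F_a(s)=\Phi((a-s)/v)$, and only the outcome is observed. Its expected cost is
$\eps k(a,s)$, where $k$ is continuous and positive on $A\times K$. For example,
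$k\equiv1$ charges for each bid. The choice $k(a,s)=(k_0+a)F_a(s)$, with
$k_0>0$, charges the bid and a serving fee for each win on a lot of size $\eps$.
Define the Fisher information and its least unit cost by
\[
\cI(a,s)=\frac{F_a'(s)^2}{F_a(s)(1-F_a(s))},\qquad
\chi(s)=\min_{a\in A}\frac{k(a,s)}{\cI(a,s)} .
\]
Both are continuous and bounded away from zero.

A \emph{strategy} first fixes any finite list of dates $u_1\le u_2\le\cdots$ in
$[0,T]$. Repeated dates represent parallel subcampaigns. At each date the agency
either abstains or submits a bid $a_i$ and observes the outcome
$z_i\in\{0,1\}$. Sums and products over $i$ run over the auctions entered.
All decisions at time $t$, including the progressively measurable main bid, may
use private randomization, the path of $X$ up to $t$, the exploratory outcomes
already received, and the \emph{reports}
\[
S_uI_u,\qquad u\le t-\tau .
\]
Thus the price of a won auction is disclosed after a delay $\tau\in(0,\infty]$.
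The case $\tau=\infty$ corresponds to the information specified in
\cite[Section~3.2]{GP}. We call the reports \emph{uncensored} if they disclose
$S_u$ itself.

We use the usual weak formulation. Under a reference measure $\P^0$, the
Brownian motions $W^1$ and $X/\theta$, fair coins $z_i$ and the randomization
are independent. Let $O$ collect all of these except $W^1$. On the full
filtration $(\F_t)$, the law $\P$ of a strategy has density
\begin{equation}\label{eq:density}
\mathcal D_t(S,O)=
\exp\Big(\int_0^t\frac{\gamma I_u}{\theta^2}\,dX_u
-\int_0^t\frac{\gamma^2I_u}{2\theta^2}\,du\Big)
\prod_{u_i\le t}2F_{a_i}(S_{u_i})^{z_i}\big(1-F_{a_i}(S_{u_i})\big)^{1-z_i}.
\end{equation}
Under every such $\P$, the process $W^1$ is an $(\F_t)$-Brownian motion.

The \emph{trading loss}, the \emph{exploration effort} and the optimal total
loss are
\[
\cR=V^{\mathbb F}-J(\alpha),\qquad
\cN=\E\sum_i k(a_i,S_{u_i}),\qquad
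G(\eps,\tau)=\inf_{\text{strategies}}(\cR+\eps\cN).
\]
We subtract the exploration cost from the criterion rather than from $Y$. The
penalty $Y_T^2$ would otherwise reward the agency for wasting surplus budget.

\section{The benchmark and the main result}\label{sec:main}

\subsection{The shadow price of the budget}

For $p\in\mathbb R$, put $Q(t,s,p,a)=r(t,s,a)+p\,c(s,a)$ and
\[
q(t,s,p)=\max_{s\le a\le A_{\max}}Q(t,s,p,a),\qquad
\lambda(t,s,p)=\big(-\partial_aQ(t,s,p,s)\big)^+ .
\]
The functions $q$ and $\lambda$ are Lipschitz on bounded sets.
Let $\Gamma(t,s)$ be the convex hull of $(0,0)$ and the points
$(r(t,s,a),c(s,a))$ with $s\le a\le A_{\max}$. Then
\[
\max_{(\sr,\sk)\in\Gamma(t,s)}(\sr+p\,\sk)=q(t,s,p)^+ .
\]
A \emph{relaxed control} is a progressively measurable process
$(\sr_t,\sk_t)\in\Gamma(t,S_t)$. Its budget is $Y_t=B_0-\int_0^t\sk_u\,du$, and
its payoff is $J=\E[\int_0^T\sr_t\,dt-Y_T^2]$. Every bidding strategy defines a
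relaxed control.

The relaxed controls adapted to $W^1$ form a closed, bounded, convex subset of
$L^2$, on which $J$ is concave and continuous. Hence there is a maximizer
$(\sr^*,\sk^*)$, with budget $Y^*$ and payoff $V^*$. Strict convexity of $y^2$
makes $Y_T^*$ unique. Define
\[
P_t=2\E[Y_T^*\mid\F_t],\quad q_t=q(t,S_t,P_t),\quad
\lambda_t=\lambda(t,S_t,P_t),\quad \Lambda_t=\lambda_t\one_{\{q_t>0\}}.
\]
These processes are bounded functionals of $W^1$ alone, and the first three are
continuous. The quantity $q_t$ is the surplus from winning. The marginal cost
of overbidding, $\Lambda_t$, is positive only when the benchmark wants to win
and bids exactly $S_t$.

\begin{lemma}\label{lem:identity}
Every relaxed control satisfies
\begin{equation}\label{eq:identity}
V^*-J=\E\int_0^T(q_t^+-\sr_t-P_t\sk_t)\,dt+\E(Y_T-Y_T^*)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $Y_T^2-(Y_T^*)^2=2Y_T^*\int_0^T(\sk_t^*-\sk_t)\,dt+(Y_T-Y_T^*)^2$ and
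condition on $\F_t$ inside the integral. This gives \eqref{eq:identity} with
$\sr_t^*+P_t\sk_t^*$ in place of $q_t^+$. Now mix the optimal control, with
weight $1-x$, and a measurable maximizer of $\sr+P_t\sk$ over $\Gamma(t,S_t)$,
with weight $x$. Optimality gives
\[
0\le x\,\E\int_0^T(\sr^*_t+P_t\sk^*_t-q_t^+)\,dt+O(x^2).
\]
The integrand is nonpositive, so it vanishes almost everywhere.
\end{proof}

The next lemma supplies a stable feedback approximation of $P$. It is proved in
Appendix~\ref{app:feedback}.

\begin{lemma}\label{lem:feedback}
We have $V^*=V^{\mathbb F}$. For each mesh $\Delta=T/n$ there is a Borel function
$p^\Delta(t,s,y)$ such that $p^\Delta-2y$ is bounded and $p^\Delta$ is Lipschitz
in $(s,y)$, uniformly in $t$ and $\Delta$. Uniformly over relaxed controls, the
process $\widetilde P_t=p^\Delta(t,S_t,Y_t)$ satisfies, as $\Delta\to0$,
\begin{gather}
V^{\mathbb F}-J=\E\int_0^T\big(q(t,S_t,\widetilde P_t)^+-\sr_t
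-\widetilde P_t\sk_t\big)dt+O(\sqrt\Delta),\label{eq:fb1}\\
\sup_{t<T}\E|\widetilde P_t-P_t|^2\le C(V^{\mathbb F}-J)+o(1).\label{eq:fb2}
\end{gather}
\end{lemma}

Assumption (A3) is used only for the following fact, proved in
Appendix~\ref{app:null}.

\begin{lemma}\label{lem:null}
For almost every $t$, $\P(\lambda_t>0,\ q_t=0)=0$.
\end{lemma}

\subsection{The optimal loss}

For small $\eps$, introduce a time scale $w$ and a loss scale $\rho$ by
\[
L=\tfrac15\log(1/\eps),\qquad w=\Big(\frac{\eps^2}{2L}\Big)^{1/5},\qquad
\rho=(4L^2\eps)^{1/5}.
\]
They satisfy
\begin{equation}\label{eq:scales}
\rho^2=2Lw,\qquad \eps=\rho w^2,\qquad \rho=(2L)^{2/5}e^{-L}.
\end{equation}
For $d\in(0,\infty]$, $\chi>0$ and $\Lambda\ge0$, set
\begin{equation}\label{eq:Psi}
\Sigma_d(\iota)=\frac{\sigma}{\sqrt\iota}\tanh(d\sigma\sqrt\iota),\qquad
\Psi_d(\chi,\Lambda)=\min_{\iota\ge0}
\Big\{\chi\iota+\Lambda\sqrt{\Sigma_d(\iota)}\Big\},
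\end{equation}
with $\Sigma_d(0)=\sigma^2d$, $\tanh\infty=1$ and $0\cdot\infty=0$.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). Let $\eps\to0$, and let $\tau=\tau_\eps$ satisfy
$\tau/w\to d\in(0,\infty]$. Then, with censored or uncensored reports,
\[
\frac{G(\eps,\tau)}{\rho}\longrightarrow
\E\int_0^T\Psi_d\big(\chi(S_t),\Lambda_t\big)\,dt .
\]
If $d=\infty$, and in particular for every fixed $\tau\in(0,\infty]$, this reads
\begin{equation}\label{eq:fifth}
G(\eps,\tau)=\Big(\big(\tfrac54\big)^{3/5}\Theta+o(1)\Big)(\eps\log^2\eps)^{1/5},
\qquad \Theta=\E\int_0^T\big(\sigma^2\chi(S_t)\Lambda_t^4\big)^{1/5}dt .
\end{equation}
\end{theorem}

The first assertion follows from Propositions~\ref{prop:lower}
and~\ref{prop:upper}. For $d=\infty$, elementary minimization gives
\begin{equation}\label{eq:iota}
\iota^*=\Big(\frac{\Lambda\sqrt\sigma}{4\chi}\Big)^{4/5},\qquad
\Psi_\infty(\chi,\Lambda)=5\chi\iota^*,
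\end{equation}
and \eqref{eq:fifth} follows.

The two terms in \eqref{eq:Psi} have a simple interpretation. Buying information
at the rate $\iota/w^2$ costs $\rho\chi\iota$ per unit time. A linear filter
then has variance about $w\Sigma_d(\iota)$. A margin of $\sqrt{2L}$ standard
deviations equals $\rho\sqrt{\Sigma_d(\iota)}$.

\begin{example}[The constant is positive]
In the seasonal model, suppose that
$s_-<\min\{\beta/\kappa',\,B_0/((1+\beta)T)\}$. With positive probability the
price moves quickly to a small neighborhood of $s_-$ and stays there, so that
$(1+\beta)\int_0^TS_t\,dt<B_0$ and $S_T<\beta/\kappa'$. On this event
$P_T=2Y^*_T>0$, and
\[
q_T=S_T\big(\beta-\kappa'S_T+(1+\beta)P_T\big)>0,\qquad\lambda_T=2\kappa'S_T>0.
\]
By continuity, $\Lambda_t>0$ near $T$. Hence $\Theta>0$.
\end{example}

We use two standard facts about $S$ throughout. First, $S_t$ has a density for
$t>0$. Second, its oscillation on an interval of length $h$ is at most
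$\|\mu\|_\infty h$ plus $\sigma$ times that of $W^1$. Indeed, $S$ travels between
its two extreme values during a subinterval on which no reflection occurs. The
oscillation is therefore sub-Gaussian on the scale $\sqrt h$.

\section{A lower bound for every strategy}\label{sec:lower}

In this section the reports are uncensored, which can only help the agency.
Since $Q$ is concave in $a$, we have $q-Q(a)\ge\lambda\cdot(a-s)$ for $a\ge s$.
Lemmas~\ref{lem:identity} and~\ref{lem:feedback} therefore give
\begin{equation}\label{eq:basic}
\cR\ge\E\int_0^T\Big(q_t^+\one_{\{\alpha_t<S_t\}}+\Lambda_t(\alpha_t-S_t)^+\Big)dt .
\end{equation}

\subsection{Recent information determines the necessary margin}

Fix $0<D<d$ and put $\ell=Dw$, so that $\ell<\tau$ for small $\eps$. A
\emph{profile} is a $C^1$ function $\varphi:[0,D]\to[0,1]$ with $\varphi(0)=0$
and $\varphi(D)=1$. For $t\ge\ell$, define
\[
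\sA_\varphi=\frac1{\sigma^2}\int_0^D(\varphi')^2,\qquad
\sB_\varphi=\int_0^D\varphi^2,\qquad
\cJ^\varphi_t=w\!\!\sum_{t-\ell<u_i\le t}\!\!\cI(a_i,S_{u_i})\,
\varphi\Big(\frac{u_i-t+\ell}{w}\Big)^2 .
\]
Thus $\cJ_t^\varphi$ measures the information actually bought just before $t$.

\begin{lemma}\label{lem:margin}
For every profile and every sequence of strategies with $\cR=O(\rho)$,
\[
\E\int_\ell^T\one_{\{q_t>0\}}
\Big[(\sA_\varphi+\cJ^\varphi_t)^{-1/2}-\frac{(\alpha_t-S_t)^+}{\rho}\Big]^+dt
\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
We omit the index $\varphi$. Fix $\eta\in(0,1/4)$ and let
$E_t=\{q_{t-\ell}\ge2\eta\}$.

\emph{Step 1: profitable auctions are rarely lost.}
Since $P$ is a bounded martingale,
\[
\int_\ell^T\E|P_t-P_{t-\ell}|^2dt=\int_\ell^T(\E P_t^2-\E P_{t-\ell}^2)\,dt\le C\ell .
\]
Hence $\int_\ell^T\E|q_t-q_{t-\ell}|^2dt\le C\ell$. By \eqref{eq:basic} and
Chebyshev's inequality,
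\begin{equation}\label{eq:rare}
\int_\ell^T\P(E_t,\ \alpha_t<S_t)\,dt\le\frac{\cR}{\eta}+\frac{C\ell}{\eta^2}=O(\rho).
\end{equation}

\emph{Step 2: raise the price and keep the observations.}
Fix $m>0$ and $t\geq\ell$. Set
$\delta_u=m\rho\,\varphi((u-t+\ell)/w)$ on $[t-\ell,t]$, and $\delta_u=0$ earlier.
Replacing $(S,O)$ by $(S+\delta,O)$ changes no decision made up to time $t$,
because $\ell<\tau$. It also leaves $E_t$ unchanged.

Let $E'_t$ be the event that $S$ and $S+\delta$ stay in the interior of $K$ on
$[t-\ell,t]$. Then $\P(E_t')\to1$ for each $t>0$. Extend $\mu$ and $\gamma$
outside $K$ by their boundary values, and put
\[
\psi_u=\frac{\delta'_u+\mu(u,S_u)-\mu(u,S_u+\delta_u)}{\sigma},\qquad
\Xi^S=\int_{t-\ell}^t\psi_u\,dW^1_u+\frac12\int_{t-\ell}^t\psi_u^2\,du .
\]
Under $e^{-\Xi^S}\P^0$, the process $W^1+\int\psi$ is a Brownian motion
independent of $O$, and the law of $O$ is unchanged. On $E'_t$, the reflected
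diffusion driven by this Brownian motion equals $S+\delta$ up to time $t$.
Writing the probability on the left below as a $\P^0$-integral against
\eqref{eq:density}, we obtain
\begin{equation}\label{eq:shift}
\P(E_t,\ \alpha_t<S_t)\ge
\E\big[e^{-\Xi}\,\one_{E_t\cap E_t'}\one_{\{\alpha_t<S_t+m\rho\}}\big],
\qquad \Xi=\Xi^S+\log\frac{\mathcal D_t(S,O)}{\mathcal D_t(S+\delta,O)} .
\end{equation}

\emph{Step 3: bound the likelihood ratio.}
Split $\Xi=\Xi^S+\Xi^X+\Xi^z$ according to the two factors in \eqref{eq:density}.
The following estimates are uniform in $t$ and in the strategy.

By \eqref{eq:scales}, $\frac12\int\psi^2=Lm^2\sA+o(1)$, and the stochastic
integral in $\Xi^S$ has variance $O(L)$. The term $\Xi^X$ has the form
$\int\bar\psi\,dW^2+\frac12\int\bar\psi^2$, with $\bar\psi$ bounded and supported
on $[t-\ell,t]$. It tends to zero in probability.

Finally, $\Xi^z$ is a sum of Bernoulli log-likelihood ratios $\zeta_i$. Condition
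on everything preceding the $i$th outcome. For small $\eps$, Taylor expansion
and the positive lower bound on $\cI$ give
\[
\E[e^{\eta\zeta_i}\mid\cdot\,]
=1+\tfrac12\eta(1+\eta)\cI(a_i,S_{u_i})\delta_{u_i}^2+O(\delta_{u_i}^3)
\le\exp\Big(\tfrac12\eta(1+2\eta)\cI(a_i,S_{u_i})\delta_{u_i}^2\Big).
\]
Also $\frac12\sum_{u_i\le t}\cI(a_i,S_{u_i})\delta_{u_i}^2=Lm^2\cJ_t$. The
associated exponential supermartingale thus yields
\[
\P\big(\Xi^z>(1+2\eta)Lm^2\cJ_t+x\big)\le e^{-\eta x}.
\]
Altogether, with probability tending to one,
\[
\Xi\le(1+2\eta)Lm^2(\sA+\cJ_t)+\eta L .
\]

\emph{Step 4: conclusion.}
If $m^2(\sA+\cJ_t)\le1-4\eta$, the last bound is at most $(1-\eta)L$. From
\eqref{eq:rare}, \eqref{eq:shift} and \eqref{eq:scales},
\[
\int_\ell^T\P\big(E_t,\ \alpha_t<S_t+m\rho,\ m^2(\sA+\cJ_t)\le1-4\eta\big)dt
\le O\big(\rho e^{(1-\eta)L}\big)+o(1)\longrightarrow0 .
\]
Apply this to the finitely many multiples $m$ of $\eta$ in $(0,\sA^{-1/2}]$.
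On $E_t$, outside a set of vanishing $dt\otimes\P$-measure, we get
\[
(\alpha_t-S_t)^+/\rho\ge\sqrt{1-4\eta}\,(\sA+\cJ_t)^{-1/2}-\eta .
\]
The measure of $\{q_t>0\}\setminus E_t$ is asymptotically at most that of
$\{0<q_t\le3\eta\}$, which tends to zero with $\eta$. Since the integrand in the
lemma is bounded by $\sA^{-1/2}$, letting $\eta\to0$ completes the proof.
\end{proof}

\subsection{Balancing the margin against its cost}

We allow a weight $\nu$ on the exploration cost. This will later identify the
expenditure of every asymptotically optimal strategy.

\begin{proposition}\label{prop:lower}
In the setting of Theorem~\ref{thm:main}, for every $\nu>0$ and every sequence of
strategies,
\[
\liminf\frac{\cR+\nu\eps\cN}{\rho}\ge
\E\int_0^T\Psi_d\big(\nu\chi(S_t),\Lambda_t\big)dt .
\]
\end{proposition}

\begin{proof}
Passing to a subsequence, we may assume that the ratio on the left has a finite
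limit. In particular, $\cR=O(\rho)$. Fix $0<D<d$.

\emph{Step 1: a saddle point.}
The Euler equation gives
\begin{equation}\label{eq:variational}
\min_\varphi(\sA_\varphi+\iota\sB_\varphi)=1/\Sigma_D(\iota).
\end{equation}
The minimizer is $\sinh(\sigma\sqrt\iota\,x)/\sinh(\sigma\sqrt\iota\,D)$, read as
$x/D$ when $\iota=0$. Put
\[
\Psi^\varphi(\chi,\Lambda)=\min_{\iota\ge0}
\big\{\chi\iota+\Lambda(\sA_\varphi+\iota\sB_\varphi)^{-1/2}\big\}.
\]
Let $\iota^*$ attain $\Psi_D(\chi,\Lambda)$, and let $\varphi$ attain
\eqref{eq:variational} at $\iota^*$. The convex function
$(\sA_\varphi+\iota\sB_\varphi)^{-1/2}$ touches $\sqrt{\Sigma_D(\iota)}$ from
below at $\iota^*$. Their derivatives agree there. This is automatic if
$\iota^*>0$, and both equal $-\sigma^3D^{5/2}/6$ if $\iota^*=0$. Hence $\iota^*$
also attains $\Psi^\varphi(\chi,\Lambda)$, and
$\Psi^\varphi(\chi,\Lambda)=\Psi_D(\chi,\Lambda)$.

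Fix $\eta>0$. The open sets $\{\Psi^\varphi>\Psi_D-\eta\}$ therefore cover a
compact subset of $(0,\infty)\times[0,\infty)$ containing all values of
$(\nu\chi(S_t),\lambda_t)$. A finite partition of unity gives profiles
$\varphi_j$ and continuous processes $\vartheta^j_t\ge0$, with sum one, such that
\begin{equation}\label{eq:partition}
\sum_j\vartheta_t^j\,\Psi^{\varphi_j}(\nu\chi(S_t),\lambda_t)
\ge\Psi_D(\nu\chi(S_t),\lambda_t)-\eta .
\end{equation}
None of these objects depends on $\eps$ or on the strategy.

\emph{Step 2: charge each exploratory bid once.}
By uniform continuity of the paths, there is an event $\Omega_\eps$, of
probability tending to one, on which
\[
\sum_j\sup_{|t-u|\le\ell}\vartheta_t^j\chi(S_t)\le(1+\eta)\chi(S_u)
\qquad\text{for all }u\in[0,T].
\]
The contribution of the $i$th bid to $\cJ_t^{\varphi_j}$ has time integral at
most $w^2\sB_{\varphi_j}\cI(a_i,S_{u_i})$. Moreover $\chi\cI\le k$ and
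$w^2=\eps/\rho$. Consequently,
\[
\E\Big[\one_{\Omega_\eps}\int_\ell^T\sum_j\vartheta^j_t\,\chi(S_t)
\frac{\cJ_t^{\varphi_j}}{\sB_{\varphi_j}}\,dt\Big]\le(1+\eta)\frac{\eps\cN}{\rho}.
\]
On the other hand, \eqref{eq:basic} and Lemma~\ref{lem:margin} give
\[
\E\int_\ell^T\sum_j\vartheta^j_t\,\Lambda_t
(\sA_{\varphi_j}+\cJ_t^{\varphi_j})^{-1/2}dt\le\frac{\cR}{\rho}+o(1).
\]
Add $\nu$ times the first inequality to the second. Take
$\iota=\cJ_t^{\varphi_j}/\sB_{\varphi_j}$ in the definition of $\Psi^{\varphi_j}$,
and use \eqref{eq:partition} on $\{q_t>0\}$. As $\Psi_D(\chi,0)=0$, this gives
\[
(1+\eta)\liminf\frac{\cR+\nu\eps\cN}{\rho}\ge
\E\int_0^T\Psi_D(\nu\chi(S_t),\Lambda_t)\,dt-\eta T .
\]
Let $\eta\to0$ and then $D\uparrow d$. The continuous functions minimized in
\eqref{eq:Psi} increase with $D$, and their minimizers stay bounded. Therefore
$\Psi_D\uparrow\Psi_d$, and monotone convergence finishes the proof.
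\end{proof}

\section{A strategy that attains the bound}\label{sec:upper}

We now use censored reports. The strategy runs two streams of exploratory bids.
A cheap background stream locates the price well enough to manage the budget.
A targeted stream determines the safety margin.

Fix $\eta\in(0,1)$ and a continuous function $\iota(t,s,p)$ with values in a
compact subset of $(0,\infty)$. Choose a finite $D>0$, with $D>d$ if $d<\infty$,
and put $\ell=Dw$. For a number $\iota>0$, define on $[0,D]$
\[
g_\iota(x)=\frac{\cosh(\sigma\sqrt\iota\,x)}{\cosh(\sigma\sqrt\iota\,D)}
\quad(d<\infty),\qquad
g_\iota(x)=\frac{\sinh(\sigma\sqrt\iota\,x)}{\sinh(\sigma\sqrt\iota\,D)}
\quad(d=\infty).
\]
Integration by parts gives
\begin{equation}\label{eq:tSigma}
\widetilde\Sigma(\iota):=\int_0^D\big(\sigma^2g_\iota^2+(g_\iota')^2/\iota\big)
=g_\iota'(D)/\iota\longrightarrow\Sigma_d(\iota)\qquad\text{as }D\to d .
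\end{equation}
Constants in this section may depend on $\eta$, $D$ and the function $\iota$.
The available dates are the multiples of $w^3$, each listed twice. We write
$F_a^{\dagger}$ for projection onto $F_a(K)$ followed by $F_a^{-1}$. These maps
are uniformly Lipschitz.

\subsection{Construction}

\paragraph{Background stream.}
Submit the bid $\bar a=A_{\max}/2$ at spacing
$w^3\lceil1/(\eta w)\rceil\sim w^2/\eta$. For $t\ge w$, let $\bar S_t$ be
$F_{\bar a}^\dagger$ applied to the winning fraction in $(t-w,t]$. For $t<w$,
set $\bar S_t=s_0$. This is the inversion estimator of \cite{GP}, used on a time
window. The Azuma--Hoeffding inequality and the oscillation bound give
$\P(|\bar S_t-S_t|>x)\le Ce^{-x^2/(Cw)}$. For a large constant $M$ we thus have,
uniformly in $t$,
\begin{equation}\label{eq:background}
\E|\bar S_t-S_t|^2\le Cw,\qquad\P(|\bar S_t-S_t|>M\rho)\le C\eps .
\end{equation}

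\paragraph{Targeted stream.}
Divide $[0,T]$ into equal blocks of length $b\sim\eps^{1/5}$. At the start $t_0$
of a block, let
\[
\hat s=\bar S_{t_0},\qquad\hat\iota=\iota(t_0,\hat s,\widehat P_{t_0}),
\]
where the estimated shadow price $\widehat P$ is defined below. Choose a bid $a$
attaining $\chi(\hat s)$, and submit it throughout the block at spacing
\[
h=w^3\big\lceil\cI(a,\hat s)/(\hat\iota w)\big\rceil
\sim w^2\cI(a,\hat s)/\hat\iota .
\]
Call a time $t$ of the block \emph{eligible} if $t\ge t_0+\ell$ and
$\operatorname{dist}(\hat s,\partial K)\ge2b^{1/3}$. For such $t$, number the
targeted outcomes in $(t-\ell,t]$ as $z_1,\dots,z_n$. Put $g_i=g_{\hat\iota}(iD/n)$
and
\[
\widehat F_t=g_0F_a(S_{t-\ell})+\sum_{i=1}^n(g_i-g_{i-1})z_i,\qquad
\widehat S_t=F_a^\dagger(\widehat F_t).
\]
If $d=\infty$, then $g_0=0$ and $\widehat S_t$ is always \emph{available} to the
agency. If $d<\infty$, then $\ell>\tau$ for small $\eps$, and $\widehat S_t$ is
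available when $I_{t-\ell}=1$. Define the price ceiling
\[
U_t=\begin{cases}
\widehat S_t+(1+\eta)\rho\,\widetilde\Sigma(\hat\iota)^{1/2},
&\text{if $t$ is eligible and $\widehat S_t$ is available},\\
\bar S_t+M\rho,&\text{otherwise}.
\end{cases}
\]
In either case, write $m_t\rho$ for the added margin. The process $m_t$ is
bounded, and $0<U_t<A_{\max}$ for small $\eps$.

\paragraph{Main bid.}
Take a mesh $\Delta\le\eps$ in Lemma~\ref{lem:feedback}, and set
\begin{gather*}
\widehat P_t=p^\Delta\big(t,\bar S_t,\widehat Y_{\Delta\lfloor t/\Delta\rfloor}\big),
\qquad \xi_t=\one_{\{q(t,\bar S_t,\widehat P_t)>0\}},\\
\widehat Y_t=B_0-\int_0^t\xi_u\,c(\bar S_u,\alpha_u)\,du .
\end{gather*}
If $\xi_t=0$, bid zero. Otherwise, bid the smallest maximizer of
$Q(t,\bar S_t,\widehat P_t,\cdot)$ on $[U_t,A_{\max}]$. These definitions proceed
forward in time and give an admissible strategy. It never uses $X$, and it uses
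no reports if $d=\infty$.

\subsection{Estimation error and performance}

\begin{lemma}\label{lem:ceiling}
Uniformly in $t$,
\[
\P(U_t<S_t)=o(\rho),\qquad\E|U_t-m_t\rho-S_t|^2\le Cw=o(\rho^2).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:background}, it suffices to treat $\widehat S_t$ on the event that
$t$ is eligible, whether or not the estimate is available. Except with
probability $O(\eps)$, we have $|S_u-\hat s|\le b^{1/3}$ throughout the block.
On this good event there is no reflection in the block.

Let $u_1,\dots,u_n$ be the dates of $z_1,\dots,z_n$, and let
$n(u)=\#\{i:u_i<u\}$. Since $g_n=1$, summation by parts gives
\[
\widehat F_t-F_a(S_t)=\sum_{i=1}^n(g_i-g_{i-1})\big(z_i-F_a(S_{u_i})\big)
-\int_{t-\ell}^tg_{n(u)}\,dF_a(S_u).
\]
Condition on $\F_{t_0}$, which fixes the dates and the weights. By It\^o's
formula, the right side equals $\mathcal M+O(w)$ on the good event. Here
$\mathcal M$ is the terminal value of a martingale with jumps $O(h/w)=O(w)$ and
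predictable variation $O(w)$. This proves the second assertion. More precisely,
on the good event,
\begin{align*}
\langle\mathcal M\rangle
&=(1+o(1))\Big[\frac hw F_a(\hat s)(1-F_a(\hat s))\int_0^D(g_{\hat\iota}')^2
+w\sigma^2F_a'(\hat s)^2\int_0^Dg_{\hat\iota}^2\Big]\\
&=(1+o(1))\,wF_a'(\hat s)^2\,\widetilde\Sigma(\hat\iota),
\end{align*}
with uniform $o(1)$ terms. If in addition
$\widehat S_t+(1+\eta)\rho\widetilde\Sigma(\hat\iota)^{1/2}<S_t$, then
\[
|\mathcal M|\ge(1+\eta-o(1))\,\rho\,|F_a'(\hat s)|\,\widetilde\Sigma(\hat\iota)^{1/2}.
\]
Bernstein's inequality for a square-integrable martingale that starts at zero
and has jumps bounded by $j$ \cite{DZ} states that
\[
\P(|\mathcal M|\ge x,\ \langle\mathcal M\rangle\le y)
\le2\exp\Big(-\frac{x^2}{2(y+jx)}\Big).
\]
Since $\rho^2=2Lw$, the probability in question is at most
$2e^{-(1+\eta)L}+O(\eps)=o(\rho)$.
\end{proof}

\begin{proposition}\label{prop:upper}
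In the setting of Theorem~\ref{thm:main}, with censored reports,
\[
\limsup\frac{G(\eps,\tau)}{\rho}\le\E\int_0^T\Psi_d(\chi(S_t),\Lambda_t)\,dt .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the trading loss.}
When $U_t\ge S_t$ we have $I_t=\xi_t$, because a zero bid always loses.
By \eqref{eq:background} and Lemma~\ref{lem:ceiling},
$\sup_t\E|\widehat Y_t-Y_t|=o(\rho)$. Hence
$\sup_t\E|\widehat P_t-\widetilde P_t|=o(\rho)$, where
$\widetilde P_t=p^\Delta(t,S_t,Y_t)$.

For $s\le U\le A_{\max}$ and bounded $p$,
\[
\max_{U\le a\le A_{\max}}Q(t,s,p,a)\ge q(t,s,p)-\lambda(t,s,p)(U-s)-C(U-s)^2 .
\]
Indeed, a maximizer over $[s,A_{\max}]$ that lies below $U$ is either $s$ or a
critical point. Thus $\partial_aQ\ge-\lambda$ there, and Taylor's formula applies.
It follows that the integrand in \eqref{eq:fb1} is at most
\[
\xi_t\lambda(t,S_t,\widetilde P_t)|U_t-S_t|
+C\Big(|U_t-S_t|^2+|\bar S_t-S_t|+|\widehat P_t-\widetilde P_t|
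+\one_{\{U_t<S_t\}}\Big).
\]
Using Lemma~\ref{lem:ceiling} once more, we obtain
\begin{equation}\label{eq:upperR}
\cR\le\rho\,\E\int_0^T\xi_t\lambda(t,S_t,\widetilde P_t)\,m_t\,dt+o(\rho).
\end{equation}

\emph{Step 2: the limit of the integrand.}
In particular, $\cR\to0$. By \eqref{eq:fb2}, both $\widetilde P_t-P_t$ and
$\widehat P_t-P_t$ tend to zero in $L^1$, uniformly in $t$. Write
$\iota_t=\iota(t,S_t,P_t)$. The following statements hold in
$dt\otimes\P$-measure.

The block intensity $\hat\iota$ tends to $\iota_t$. By Lemma~\ref{lem:null},
$\xi_t\lambda(t,S_t,\widetilde P_t)$ tends to $\Lambda_t$. Ineligible times have
vanishing measure, since $\ell/b\to0$ and $S_t$ has a density. On $\{q_t>0\}$,
continuity and Lemma~\ref{lem:ceiling} give $I_{t-\ell}=\xi_{t-\ell}=1$ outside a
set of vanishing measure, so that $\widehat S_t$ is available. The integrand in
\eqref{eq:upperR} is bounded, and therefore
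\[
\limsup\cR/\rho\le(1+\eta)\,\E\int_0^T\Lambda_t\,\widetilde\Sigma(\iota_t)^{1/2}dt .
\]

\emph{Step 3: the exploration cost.}
Recall that $\eps=\rho w^2$. For small $\eps$, the background stream costs at most
$2T\|k\|_\infty\eta\rho$. A block of the targeted stream always costs $O(\rho b)$.
On the good event of Lemma~\ref{lem:ceiling}, it costs
\[
(1+o(1))\,\eps\,\frac bh\,k(a,\hat s)=(1+o(1))\,\rho\,b\,\hat\iota\,\chi(\hat s).
\]
Summing over the blocks and adding the trading loss gives
\[
\limsup\frac{G(\eps,\tau)}\rho\le2T\|k\|_\infty\eta+
\E\int_0^T\Big(\chi(S_t)\iota_t
+(1+\eta)\Lambda_t\widetilde\Sigma(\iota_t)^{1/2}\Big)dt .
\]
Let $\eta\to0$ and $D\to d$, using \eqref{eq:tSigma}.

It remains to choose the function $\iota$. The minimizer in \eqref{eq:Psi} at
$(\chi(s),\lambda\one_{\{q>0\}})$ is a bounded Borel function $\iota^*(t,s,p)$.
For $x>0$, approximate $\iota^*+x$ by continuous functions with values in
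$[x,\|\iota^*\|_\infty+x]$, almost everywhere for the occupation measure of
$(t,S_t,P_t)$. As $\Sigma_d$ is decreasing, the resulting bound exceeds the
desired one by at most $T\|\chi\|_\infty x$. Let $x\to0$.
\end{proof}

\section{Consequences for the exploration budget}\label{sec:cons}

For finite $d$, \eqref{eq:variational} shows that $\sqrt{\Sigma_d}$ is an attained
maximum of strictly convex functions. It is therefore strictly convex, as is
$\sqrt{\Sigma_\infty}$. Hence the minimizer in \eqref{eq:Psi} is unique. Denote
its value at $(\chi(S_t),\Lambda_t)$ by $\iota_t^*$. We call strategies
\emph{asymptotically optimal} if $\cR+\eps\cN=G(\eps,\tau)+o(\rho)$.

\begin{corollary}\label{cor:share}
In the setting of Theorem~\ref{thm:main}, all asymptotically optimal strategies
satisfy
\[
\eps\cN/\rho\longrightarrow\E\int_0^T\chi(S_t)\iota_t^*\,dt .
\]
\begin{enumerate}
\item[(i)] If $d=\infty$ and $\Theta>0$, then $\eps\cN/(\cR+\eps\cN)\to1/5$.
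\item[(ii)] If $d<\infty$, then $\iota^*_t=0$ if and only if
$\Lambda_t\sigma^3d^{5/2}\le6\chi(S_t)$. Thus $\eps\cN=o(\rho)$ if and only if this
inequality holds $dt\otimes\P$-almost everywhere.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $f(\nu)=\E\int_0^T\Psi_d(\nu\chi(S_t),\Lambda_t)\,dt$. The minimizers are unique,
and bounded for $\nu$ near one. The envelope theorem gives
$f'(1)=\E\int_0^T\chi(S_t)\iota^*_t\,dt$. By Proposition~\ref{prop:lower}, every
limit point $x$ of the bounded family $\eps\cN/\rho$ satisfies
\[
f(1)+(\nu-1)x\ge f(\nu)\qquad\text{for all }\nu>0.
\]
Hence $x=f'(1)$. Part (i) follows from \eqref{eq:iota}. For (ii), the convex
function in \eqref{eq:Psi} has derivative $\chi-\Lambda\sigma^3d^{5/2}/6$ at zero.
\end{proof}

\begin{corollary}\label{cor:N}
Assume (A1)--(A3) and $\Theta>0$, and fix $\tau\in(0,\infty]$. As $N\to\infty$,
\[
\inf\{\cR:\cN\le N\}\sim\Theta^{5/4}\,\frac{\sqrt{\frac12\log N}}{N^{1/4}} .
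\]
\end{corollary}

\begin{proof}
Let $G_0(\eps)=(5/4)^{3/5}\Theta(\eps\log^2\eps)^{1/5}$, and choose
$\eps=\eps_N\to0$ with $5\eps N=G_0(\eps)$. If $\cN\le N$, then
\[
\cR\ge G(\eps,\tau)-\eps N=(\tfrac45+o(1))G_0(\eps).
\]
Conversely, fix $\nu>1$ and use asymptotically optimal strategies for the cost
scale $\nu\eps$. By Corollary~\ref{cor:share}, they have $\cN\sim\nu^{-4/5}N$ and
$\cR\sim\frac45\nu^{1/5}G_0(\eps)$. They are therefore feasible for large $N$.
Let $\nu\downarrow1$. Finally, $\log(1/\eps)\sim\frac54\log N$, and substitution in
$\frac45G_0(\eps)$ gives the stated expression.
\end{proof}

\begin{remark}
For $k\equiv1$, $\cN$ is the expected total number of exploratory bids.
Corollary~\ref{cor:N} then excludes an $O(N^{-1/3})$ optimality gap in terms of
that total. This is consistent with \cite[Proposition~4.2]{GP}, where the policy
is fixed and $N$ counts observations at each date. For this cost the best
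exploratory bid is the price itself, and $\chi\equiv\pi v^2/2$, the classical
one-bit constant \cite{KD}.
\end{remark}

\section{Discussion and conclusion}

Under (A1)--(A3), the joint problem of exploration and bidding reduces, at leading
order, to the scalar minimization \eqref{eq:Psi}. The control problem enters only
through $\Lambda$, and the exploration technology only through $\chi$.

\paragraph{Operational implications.}
A weighted moving average of outcomes and a safety margin attain the optimal
constant, so the measure-valued filter gives no further gain at this order. With
slow reports and $\Theta>0$, exploration should cost one quarter of the remaining
trading loss. With delays of order $w$, Corollary~\ref{cor:share}(ii) places the
break-even point for exploration, in the original units, at
\[
6\,\eps\,\chi(S_t)\sim\Lambda_t\,\sigma^3\,\tau^{5/2}\sqrt{\log(1/\tau)} .
\]
In both regimes, adding the prices of lost auctions to the reports leaves the
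leading term unchanged.

\paragraph{Limitations and outlook.}
The results are asymptotic. The upper bound neglects terms of relative size
$L^{-1/2}$, so the constants may be inaccurate at moderate costs. We have not
treated unknown coefficients, an unreflected price, a hard budget constraint, or
rewards that are nonlinear in cumulative performance. When $\Theta=0$, the theorem
gives only $G=o(\rho)$.

\appendix

\section{Proof of the Feedback Approximation}\label{app:feedback}

We prove Lemma~\ref{lem:feedback}. Let $\sT_{t,u}$ be the transition operator of
$S$. For bounded Borel $f$,
\begin{equation}\label{eq:gradient}
|\sT_{t,u}f(s)-\sT_{t,u}f(s')|\le C\|f\|_\infty\,|s-s'|\,(u-t)^{-1/2}.
\end{equation}
To see this, run two independent copies until they meet. Reflection can only
reduce their distance, which is therefore dominated by a Brownian motion with
constant drift started at $|s-s'|$. This process stays positive for a time $u-t$
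with probability at most $C|s-s'|(u-t)^{-1/2}$.

\paragraph{Definition and regularity.}
Let $t_j=j\Delta$ and $V_n(s,y)=-y^2$. Define backward in $j$
\[
\bar V_j=\sT_{t_j,t_{j+1}}V_{j+1},\qquad
V_j(s,y)=\max_{(\sr,\sk)\in\Gamma(t_j,s)}
\big\{\Delta\sr+\bar V_j(s,y-\Delta\sk)\big\}.
\]
By induction, these continuous functions are concave in $y$ and become convex in
$y$ when $y^2$ is added. Their $y$-derivatives therefore exist and are
$2$-Lipschitz in $y$. Put
\[
p_j=-\partial_yV_j,\qquad
\bar p_j=-\partial_y\bar V_j=\sT_{t_j,t_{j+1}}p_{j+1}.
\]
At a maximizing $\sk$ we have $p_j(s,y)=\bar p_j(s,y-\Delta\sk)$. Thus
$f_j=p_j-\bar p_j$ satisfies $\|f_j\|_\infty\le C\Delta$, and
\begin{equation}\label{eq:duhamel}
\bar p_j(\cdot,y)=2y+\sum_{j<l<n}\sT_{t_j,t_l}f_l(\cdot,y).
\end{equation}
By \eqref{eq:gradient}, $\bar p_j$ is Lipschitz in $s$ with constant at most
$C\sum_{l>j}\Delta(t_l-t_j)^{-1/2}\le C'$. Set $p^\Delta(t,\cdot,\cdot)=\bar p_j$
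for $t\in[t_j,t_{j+1})$.

\paragraph{The loss formula.}
Fix a relaxed control, and abbreviate $(S_{t_j},Y_{t_j})$ to $(S_j,Y_j)$. Taylor's
formula in $y$ gives
\begin{align*}
V_j(S_j,Y_j)&=\bar V_j(S_j,Y_j)
+\Delta\,q\big(t_j,S_j,\bar p_j(S_j,Y_j)\big)^++O(\Delta^2),\\
V_{j+1}(S_{j+1},Y_{j+1})&=V_{j+1}(S_{j+1},Y_j)
+p_{j+1}(S_{j+1},Y_j)\int_{t_j}^{t_{j+1}}\sk_t\,dt+O(\Delta^2).
\end{align*}
Given $\F_{t_j}$, the variables $V_{j+1}(S_{j+1},Y_j)$ and $p_{j+1}(S_{j+1},Y_j)$
have means $\bar V_j(S_j,Y_j)$ and $\bar p_j(S_j,Y_j)$. The function $p_{j+1}$ is
within $O(\Delta)$ of a uniformly Lipschitz function. Hence
$p_{j+1}(S_{j+1},Y_j)$ differs from $\bar p_j(S_j,Y_j)$ by $O(\sqrt\Delta)$ in
conditional $L^1$. The same holds for $\widetilde P_t$ on $[t_j,t_{j+1})$.
Subtracting the two expansions and summing, we obtain
\begin{equation}\label{eq:conditional}
V_j(S_j,Y_j)-\E\Big[\int_{t_j}^T\sr_t\,dt-Y_T^2\,\Big|\,\F_{t_j}\Big]
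=H_j+O(\sqrt\Delta),
\end{equation}
where
\[
H_j=\E\Big[\int_{t_j}^T\big(q(t,S_t,\widetilde P_t)^+-\sr_t
-\widetilde P_t\sk_t\big)dt\,\Big|\,\F_{t_j}\Big]\ge0 .
\]
The error is uniform for initial budgets in a bounded set.

Taking $j=0$ gives $V^*\le V_0(s_0,B_0)+O(\sqrt\Delta)$. Next consider the
full-information strategy which, on $[t_j,t_{j+1})$, attains
$q(t,S_t,\bar p_j(S_j,Y_j))^+$ by a maximizing bid or a zero bid. It has
$H_0=O(\sqrt\Delta)$, so $V_0(s_0,B_0)\le V^{\mathbb F}+O(\sqrt\Delta)$. Since
$V^{\mathbb F}\le V^*$ by Lemma~\ref{lem:identity}, we get $V^*=V^{\mathbb F}$ and
\eqref{eq:fb1}.

\paragraph{Convergence of the shadow price.}
Apply \eqref{eq:conditional} to the same control with the budget shifted by a
bounded amount $x$, and discard the nonnegative term on its right side. Compare
with \eqref{eq:conditional} itself, using the concavity bound
$V_j(s,y+x)\le V_j(s,y)-p_j(s,y)x$. This yields
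\[
\big(p_j(S_j,Y_j)-2\E[Y_T\mid\F_{t_j}]\big)x-x^2\le H_j+C\sqrt\Delta .
\]
By continuity, the inequality holds almost surely for all such $x$ at once.
Maximizing over $x$ and using \eqref{eq:fb1}, we find
\[
\E\big|p_j(S_j,Y_j)-2\E[Y_T\mid\F_{t_j}]\big|^2\le4(V^{\mathbb F}-J)+C\sqrt\Delta .
\]
By \eqref{eq:identity}, also
$\E|2\E[Y_T\mid\F_{t_j}]-P_{t_j}|^2\le4(V^{\mathbb F}-J)$. The regularity of
$p^\Delta$ and the uniform $L^2$-continuity of $P$ now give \eqref{eq:fb2}.\qed

\section{The Benchmark Is Almost Never Indifferent}\label{app:null}

We prove Lemma~\ref{lem:null}. If $\lambda_t>0$, concavity gives
$q_t=c(S_t,S_t)Z_t$, where $Z_t=P_t-p^\circ(t,S_t)$. It suffices to show that
$\P(Z_t=0)=0$ for almost every $t$. A nonzero drift alone would not exclude sticky
behavior at zero, so we also bound the conditional second moment of $Z$.

Continuity of translations in $L^1$ gives
$\int_0^{T-h}\P(Z_t=0\ne Z_{t+h})\,dt\to0$. Choose a sequence $h\to0$ along which
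these integrals are summable. For almost every $t\in(0,T)$ we then have, along
this sequence,
\begin{equation}\label{eq:stay}
\P(Z_{t+h}\ne0\mid\F_t)\longrightarrow0\qquad\text{a.s. on }\{Z_t=0\}.
\end{equation}
Fix such a $t$ and a compact interval $K'$ in the interior of $K$. We work on
$\{Z_t=0,\ S_t\in K'\}$. Below, $\|\cdot\|$ is the $L^2$ norm conditional on
$\F_t$.

The interior estimates for parabolic equations with smooth coefficients \cite{Kr}
give
\[
|\partial_s^i\sT_{u,u'}f|\le C\|f\|_\infty(u'-u)^{-i/2},\qquad i=1,2,3,
\]
on a neighborhood of $K'$. Let $\Delta\le h$. In \eqref{eq:duhamel}, the terms with
$t_l-t_j\le h$ sum to $O(h)$. The sum of the others has its first three derivatives
of order $O(h^{-1/2})$ near $K'$. Hence, for $s_*\in K'$, the function
$p^\Delta(t+h,\cdot,y)-p^\circ(t+h,\cdot)$ differs from some quadratic polynomial by
at most
\[
C\big(h+h^{-1/2}|s-s_*|^3\big),\qquad s\in K.
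\]
Take $s_*=S_t$ and $y=Y_t^*$, and note that $|Y^*_{t+h}-Y^*_t|\le Ch$. By
\eqref{eq:fb2} for the optimal relaxed control,
$p^\Delta(t+h,S_{t+h},Y^*_{t+h})\to P_{t+h}$ in $L^2$ as $\Delta\to0$. There is
therefore a quadratic polynomial $f_h$, with $\F_t$-measurable coefficients, such
that
\begin{equation}\label{eq:quadratic}
\|Z_{t+h}-f_h(\zeta_h)\|\le Ch,\qquad\zeta_h=(S_{t+h}-S_t)/\sqrt h .
\end{equation}

The conditional law of $\zeta_h$ converges to $N(0,\sigma^2)$, together with all
its moments. By compactness of the unit sphere of quadratic polynomials, there is
$c_0>0$ such that, for small $h$, every quadratic $f$ satisfies
\[
\P\big(|f(\zeta_h)|\ge c_0\|f(\zeta_h)\|\bigm|\F_t\big)\ge3/4 .
\]
By \eqref{eq:stay}, eventually $Z_{t+h}=0$ with conditional probability at least
$1/2$. Both events then occur with conditional probability at least $1/4$, and
\eqref{eq:quadratic} gives $c_0\|f_h(\zeta_h)\|/2\le Ch$. Thus $\|Z_{t+h}\|=O(h)$.
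The Cauchy--Schwarz inequality and \eqref{eq:stay} now imply
$\E[Z_{t+h}\mid\F_t]=o(h)$.

On the other hand, $P$ is a martingale and $S_t$ is an interior point, so
\[
h^{-1}\E[Z_{t+h}-Z_t\mid\F_t]\longrightarrow-\mathcal Lp^\circ(t,S_t).
\]
Letting $K'$ increase to the interior of $K$, we conclude that
$\mathcal Lp^\circ(t,S_t)=0$ almost surely on $\{Z_t=0\}$. Since $S_t$ has a
density, (A3) gives $\P(Z_t=0)=0$ for almost every $t$.\qed

\end{document}
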